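# A short proof of the learning capacity of multi-photon linear optical circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sending more photons through a programmable interferometer lets each training example constrain more of its parameters. Wang et al. quantified this effect through the rank of the data quantum Fisher information matrix, which grows polynomially with the photon number. Here we give a short, self-contained proof of their capacity formula by counting the directions that the data cannot detect. The count rests on two elementary facts. A Fock state is stationary under a linear optical Hamiltonian exactly when each occupied mode is an eigenmode, and overlapping eigenmodes share their eigenvalue. The same count shows that their upper bound is attained by generic data, and it gives the exact dataset size at which the capacity saturates.

## Introduction

Linear optical circuits are a natural platform for quantum machine learning. They are programmable, and their multi-photon output statistics are believed to be hard to simulate classically [1]. Additional photons are also known to enlarge the class of functions that these circuits express [2, 3].

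One way to measure what a circuit can learn is to count the parameter directions that change its output. For one input state, this number is the rank of the quantum Fisher information matrix [4, 5]. Haug and Kim extended it to datasets through the data quantum Fisher information matrix (DQFIM), and bounded its rank by the number of free parameters of an isometry [6]. Wang et al. then obtained the capacity formula for $L$ training states of $n$ photons in $m$ modes [7]. The case $L=1$ also follows from Mamon's computation of orbit dimensions, which checks the orthogonality relations among $m^2$ tangent vectors [8].

In this work, we compute the kernel of the DQFIM instead of its range. One expansion in the Fock basis turns the kernel into a space of block-diagonal $m\times m$ matrices, whose dimension can be read off. This gives the upper bound and its attainment together, with no need to test vectors or constraints for independence.

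Two ingredients have precedents. The action of optical generators on a Fock state is used in Ref. [8]. The use of overlapping probes to force equal eigenvalues comes from work on unitary identification [9–11], and we apply it to the occupied modes rather than to the training states. The original proof is in Supplementary Note 2.2 of Ref. [7]. That note was not available to us, so we cannot compare the two arguments line by line or rule out overlap.

## Learning capacity with multi-photon states

We use the model of Ref. [7]. Lower-case letters denote $m\times m$ unitary matrices, and capitals denote their action on photon states. Let $m\ge2$ and $1\le n\le m$, and let $|\bar n\rangle$ have one photon in each of the first $n$ modes. Encoding unitaries $s_1,\dots,s_L$ prepare the training states and their mixture,

$$
|\phi_\ell\rangle=S_\ell|\bar n\rangle,\qquad \rho_L=\frac1L\sum_{\ell=1}^L|\phi_\ell\rangle\langle\phi_\ell| . \tag{1}
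$$

The first $n$ columns $f_{\ell1},\dots,f_{\ell n}$ of $s_\ell$ are the *occupied modes* of $|\phi_\ell\rangle$. We write $E\subseteq\mathbb C^m$ for the span of the occupied modes of all training states.

The trainable circuit $u(\theta)$ depends smoothly on $\theta\in\mathbb R^K$, and its DQFIM is

$$
\mathcal Q_{ij}=4\,\mathrm{Re}\Big[\mathrm{tr}(\partial_iU\rho_L\partial_jU^\dagger)-\mathrm{tr}(\partial_iU\rho_LU^\dagger)\,\mathrm{tr}(U\rho_L\partial_jU^\dagger)\Big]. \tag{2}
$$

The *maximal learning capacity* $R_L(n,m)$ is the largest rank of $\mathcal Q$ over circuits, parameters and datasets of size $L$. Two conditions describe when it is reached.

- The circuit is *locally universal* at $\theta$ if the matrices $iu^\dagger\partial_ju$, together with the identity, span the real space $\mathcal H$ of Hermitian $m\times m$ matrices. An example is $\prod_{j=1}^{m^2}e^{-i\theta_jg_j}$ at $\theta=0$, where the $g_j$ are a basis of phase-shifter and beam-splitter generators. By Sard's theorem, any circuit that realizes all unitaries up to a global phase is locally universal at some $\theta$.
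- The dataset is *generic* if $\dim E=\min(m,nL)$ and no two occupied modes of different training states are orthogonal. Independent Haar-random encodings are generic with probability one.

The main result is the following, where $x_+=\max(x,0)$.

**Theorem.** *For all $L\ge1$,*

$$
R_L(n,m)=m^2-1-(m-nL)_+^2-(n-1)\,\delta_{L,1}. \tag{3}
$$

*This rank is attained by every generic dataset, at every $\theta$ where the circuit is locally universal.*

The proof takes three steps and is given in full in Methods. Expanding Eq. (3) gives the capacity formula, Eq. (6) of Ref. [7], now with equality in both lines:

$$
R_L(n,m)=\begin{cases}2mnL-n^2L^2-1-(n-1)\delta_{L,1}, & nL\le m,\\[2pt] m^2-1-(m-1)\delta_{L,1}, & nL>m.\end{cases} \tag{4}
$$

The case $L=1$ of the second line needs $n>m$, and hence several photons in one mode. Methods covers this case too. Some condition on the data is necessary for equality, since $L$ copies of one state give the same DQFIM as a single copy.

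By Eq. (3), the capacity takes its largest value $m^2-1$ exactly when $L$ is at least

$$
L_*=\max\{2,\lceil m/n\rceil\}. \tag{5}
$$

Ref. [7] gives the critical dataset size as $L_{\rm c}=\lceil(m-1)/n\rceil+1$. Since $L_{\rm c}\ge2$ and $nL_{\rm c}\ge m$, the capacity is indeed saturated for all $L\ge L_{\rm c}$.

The identity $\lceil m/n\rceil=\lfloor(m-1)/n\rfloor+1$ shows that $L_{\rm c}=L_*$ when $n$ divides $m-1$ or $n=m$. This includes the cases $n=1$, $n=m-1$ and $(n,m)=(2,5)$ highlighted in Ref. [7]. In all other cases $L_{\rm c}=L_*+1$, so $L_{\rm c}$ is sufficient but not minimal. For example, Eq. (4) already gives $R_3(4,10)=99$, while $L_{\rm c}=4$.

## Identifying unitaries with multi-photon states

We next turn to learning an unknown interferometer $v$ by minimizing the loss used in Ref. [7],

$$
C_{\rm train}(u)=1-\frac1L\sum_{\ell=1}^L\big|\langle\phi_\ell|V^\dagger U|\phi_\ell\rangle\big|^2 . \tag{6}
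$$

The rank of the DQFIM only concerns infinitesimal changes of $u$. The threshold $L_*$ nevertheless also governs global identification.

**Corollary.** *Let $m\ge3$. If $L\ge L_*$ and the encodings are independent and Haar-random, then almost surely $C_{\rm train}(u)=0$ implies $u=v$ up to a global phase. If $L<L_*$, this implication fails for every dataset.*

Thus single photons require $m$ training states, while two states suffice once $n\ge m/2$. The corollary is proved at the end of Methods.

## Discussion

Each term subtracted from $m^2$ in Eq. (3) counts a family of undetectable transformations. The term $1$ is the global phase, and $(m-nL)_+^2$ counts the transformations of modes that no photon visits. The term $n-1$ counts the relative phases of the occupied modes of a single Fock state. These phases become detectable once a second state overlaps all of those modes.

Our results concern noiseless circuits and exact ranks. They do not bound the test error at finite sampling, and they are independent of the experiments in Ref. [7]. A natural next step is to bound the smallest nonzero eigenvalue of the DQFIM in terms of the mode overlaps, which would make the threshold $L_*$ quantitative.

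## Methods

### Proof of the capacity formula

For $h\in\mathcal H$, let $\hat h=\sum_{j,k}h_{kj}a_k^\dagger a_j$ be the corresponding Hamiltonian on photon states. Define the real subspace

$$
\mathcal N=\{h\in\mathcal H:\ \text{all }|\phi_\ell\rangle\text{ are eigenvectors of }\hat h\text{ with one common eigenvalue}\}.
$$

It contains the identity matrix, because every training state has $n$ photons.

**Step 1: the DQFIM is a variance.** A direction $\xi\in\mathbb R^K$ has the generator $h=iu^\dagger\partial_\xi u\in\mathcal H$, and $\partial_\xi U=-iU\hat h$. With $c=\mathrm{tr}(\rho_L\hat h)$, Eq. (2) gives

$$
\xi^{T}\mathcal Q\,\xi=4\big[\mathrm{tr}(\rho_L\hat h^2)-c^2\big]=\frac4L\sum_{\ell=1}^L\big\|(\hat h-c)|\phi_\ell\rangle\big\|^2 .
$$

So the real symmetric matrix $\mathcal Q$ is positive semidefinite, and $\mathcal Q\xi=0$ exactly when $h\in\mathcal N$. Its rank is therefore that of the linear map $\xi\mapsto h+\mathcal N\in\mathcal H/\mathcal N$, and

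$$
\operatorname{rank}\mathcal Q\le m^2-\dim\mathcal N . \tag{7}
$$

Equality holds if the circuit is locally universal, since the map is then onto.

**Step 2: occupied modes are eigenmodes.** Fix $\ell$ and use the columns of $s_\ell$ as the mode basis. In this basis $|\phi_\ell\rangle=|\bar n\rangle$, with occupation numbers $n_k\in\{0,1\}$, and

$$
\hat h|\bar n\rangle=\Big(\sum_{j\le n}h_{jj}\Big)|\bar n\rangle+\sum_{j\le n}\sum_{k\ne j}\sqrt{n_k+1}\;h_{kj}\,|j\to k\rangle . \tag{8}
$$

Here $|j\to k\rangle$ is the Fock state obtained by moving one photon from mode $j$ to mode $k$. These states differ from each other and from $|\bar n\rangle$. Hence $|\bar n\rangle$ is an eigenvector exactly when $h_{kj}=0$ for all $j\le n$ and $k\ne j$. In other words, $h\in\mathcal N$ if and only if there are real numbers $\lambda_{\ell j}$ such that

$$
hf_{\ell j}=\lambda_{\ell j}f_{\ell j}\ \text{ for all }\ell,j,\qquad\text{and}\qquad\sum_{j\le n}\lambda_{\ell j}\ \text{ is independent of }\ell. \tag{9}
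$$

**Step 3: counting.** A Hermitian $h$ satisfying Eq. (9) preserves $E$, and hence $E^\perp$. Its block on $E^\perp$ is unconstrained and contributes $(m-\dim E)^2$ dimensions. It remains to count the block on $E$.

For $L=1$, this block is any real diagonal matrix in the basis $f_{11},\dots,f_{1n}$. Therefore

$$
\dim\mathcal N=n+(m-n)^2 . \tag{10}
$$

For $L\ge2$, every real scalar block satisfies Eq. (9), and $\dim E\le\min(m,nL)$. Therefore

$$
\dim\mathcal N\ge1+(m-nL)_+^2 . \tag{11}
$$

Now let the data be generic. Non-orthogonal eigenvectors of a Hermitian matrix have the same eigenvalue, so $\lambda_{\ell j}=\lambda_{\ell'k}$ whenever $\ell\ne\ell'$. As $L\ge2$, all the $\lambda_{\ell j}$ coincide, and the block on $E$ is scalar. Since also $\dim E=\min(m,nL)$, Eq. (11) is an equality. Inserting Eqs. (10) and (11) into Eq. (7) gives Eq. (3), provided that generic data exist.

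To see that they do, draw Haar-random encodings by applying the Gram–Schmidt process to independent complex Gaussian matrices. Then $E$ is spanned by $nL$ independent Gaussian vectors, so it almost surely has dimension $\min(m,nL)$. Occupied modes of different states are independent uniform unit vectors, so they are almost surely non-orthogonal. ∎

### Bunched and coherent input states

Suppose that $|\bar n\rangle$ has arbitrary positive occupations $n_1,\dots,n_p$ in $p$ modes, and that the other modes are empty. The sums over $j$ in Eqs. (8) and (9) then run up to $p$. The diagonal terms acquire weights $n_j$, and the off-diagonal terms acquire nonzero factors $\sqrt{n_j}$. Nothing else changes, so the theorem holds with $p$ in place of $n$. If $n>m$ photons occupy all $m$ modes, we obtain $m^2-1-(m-1)\delta_{L,1}$, which is the remaining case of Eq. (4).

For a coherent state, $\hat h|\alpha\rangle=\sum_k(h\alpha)_k\,a_k^\dagger|\alpha\rangle$. This vector has no vacuum component, and its one-photon component is a nonzero multiple of $h\alpha$. So $|\alpha\rangle$ is an eigenvector exactly when $h\alpha=0$, and $\mathcal N$ consists of the matrices that vanish on the span of the $L$ amplitude vectors. The maximal capacity is then $m^2-(m-L)_+^2$. It exceeds the single-photon value by one, because the global phase of $u$ is now detectable, and it likewise saturates at $L=m$.

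### Proof of the corollary

If $L<L_*$, Eqs. (10) and (11) give $\dim\mathcal N>1$, so $\mathcal N$ contains a non-scalar $h$. For small $t\ne0$, the matrix $u=ve^{-ith}$ has zero loss and is not a multiple of $v$.

Now let $L\ge L_*$, suppose that the loss vanishes, and put $w=v^\dagger u$. Then $W|\phi_\ell\rangle\propto|\phi_\ell\rangle$ for every $\ell$. Viewed as a polynomial in the creation operators [1], $|\phi_\ell\rangle$ is the product of the linear forms with coefficient vectors $f_{\ell1},\dots,f_{\ell n}$. By unique factorization, $w$ permutes the lines $\mathbb Cf_{\ell1},\dots,\mathbb Cf_{\ell n}$ for each $\ell$.

For $\ell\ne1$, the overlaps $\langle f_{1j},f_{\ell k}\rangle$ are entries of the Haar-random matrix $s_1^\dagger s_\ell$. Their moduli are almost surely pairwise distinct. Indeed, the difference of the squared moduli of two entries is real-analytic on the connected group $\mathrm U(m)$. For $m\ge3$ it is nonzero at some permutation matrix, so its zero set has measure zero.

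Since $w$ preserves these moduli, all the permutations are trivial, and every occupied mode is an eigenvector of $w$. Non-orthogonal eigenvectors of a unitary also share their eigenvalue. The data are almost surely generic, so as in Step 3, $w$ is scalar on $E=\mathbb C^m$. ∎
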